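# A zero–one law for the influence of clustered outliers on estimators of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance estimation is considered when the dimension $N$ is proportional to the number $n$ of Gaussian samples, and a fraction $n^{-\mu}$ of these samples have covariance $D$ instead of $C$. The resulting bias, known as the measure of influence, has been computed for Maronna's M-estimators. We determine its smallest worst-case value over all estimators that respond to the true covariance. For pairs with $\frac1N\|C-D\|_F^2\ge n^{-\nu}$, either the influence can be removed entirely, or no estimator improves on the sample covariance matrix, even by a constant factor. The transition is at $\mu+2\nu=1$. For polynomial-time estimators it is at $\mu+\nu=1/2$, assuming the planted clique conjecture when $\mu>1/2$ and the planted dense subgraph recovery conjecture otherwise. The proof converts a planted graph into a mixture of two centered Gaussians whose covariances differ in full rank. A second reduction applies to a prescribed outlier covariance.

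## I. Introduction

Robust M-estimators of covariance give each sample a weight that decreases with its Mahalanobis distance [1]. Random matrix theory describes these weights accurately when $N$ and $n$ grow together. Morales-Jimenez, Couillet and McKay [2] computed them for data containing a cluster of outliers, of covariance $D$, among legitimate samples of covariance $C$. Auguin, Morales-Jimenez, McKay and Couillet [3] then introduced the measure of influence, which is the spectral norm of the bias caused by such a cluster. They used it to compare weight functions, with and without regularization.

These comparisons leave open how small the influence can be if the estimator is arbitrary. The general theory of robust covariance estimation does not settle this. It provides minimax error rates [4], polynomial-time algorithms, and lower bounds for statistical queries or low-degree polynomials [5], [6]. When $N$ is proportional to $n$, those error rates are of order one, whereas the bias in question vanishes with the proportion of outliers.

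In this article we find the optimal worst-case influence, including its constant. The result rests on a correspondence with a graph problem. Join each pair of samples by an edge weighted by their squared inner product. After centering, the outliers form a planted dense subgraph. Using such kernels to separate covariances is a known idea [7]–[9], and it gives our upper bounds.

Our main contribution is the converse. We show that a planted graph can be turned into contaminated Gaussian data, and that any estimator with less influence than the sample covariance matrix (SCM) would reveal the planted vertices.

Reductions from planted clique are known for sparse principal components and for robust estimation of sparse vectors [10]–[12]. The signal in those problems has rank one. Here the unknown is a full-rank matrix with uniformly distributed eigenvectors, and the inner products between outliers stand out through their variance. Random Gaussian clusters were used in [13] for a statistical lower bound on covariance testing. To our knowledge, neither a reduction to this model nor a sharp bound on the influence of general estimators was previously available.

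*Notation:* $\|A\|$, $\|A\|_F$ and $\|A\|_*$ are the spectral, Frobenius and nuclear norms. $A^\dagger$ is the adjoint, $A^\circ=A-(\frac1N\operatorname{Tr}A)I$ is the traceless part, and $\odot$ is the entrywise product. TV and KL denote total variation and Kullback–Leibler divergence. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-a})$ for every $a$. Such exceptional events are omitted from expectations of variables with polynomially bounded moments.

## II. Review of the influence of outliers on M-estimators

### A. Outlier data model

The data are $Y=[y_1,\dots,y_n]\in\mathbb C^{N\times n}$. Unobserved labels $\ell_j$ are independent Bernoulli variables of mean $\epsilon_n$. Given the labels, the samples are independent, with $y_j\sim\mathcal{CN}(0,C)$ if $\ell_j=0$ and $y_j\sim\mathcal{CN}(0,D)$ if $\ell_j=1$. This is the Gaussian case of the model in [3], with random labels. We write $\mathbb E_{C,D}$ for expectation, $\mathbb E_C=\mathbb E_{C,C}$, and $k=\epsilon_nn$.

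**Assumption 1.**

a. $N/n\to c\in(0,\infty)$ and $\limsup\epsilon_n<1/2$.

b. For a fixed $\kappa>1$, the pair $(C,D)$ belongs to
$$\mathcal P_n=\Big\{(C,D):\ \kappa^{-1}I\preceq C,D\preceq\kappa I,\quad \tfrac1N\|C-D\|_F^2\ge\delta_n\Big\}.$$

### B. Measure of influence

An *estimator* is a sequence of possibly randomized Hermitian-valued maps $T(Y)$ whose spectral norms are bounded by a constant. We regard the SCM as an estimator by clipping its eigenvalues at a large constant, which w.o.p. changes nothing. The same convention applies to M-estimators.

**Definition 1.** The measure of influence and the worst-case relative influence of $T$ are
$$\mathrm{MI}(T;C,D)=\|\mathbb E_{C,D}T-\mathbb E_CT\|,\qquad \mathrm{RI}_n(T)=\sup_{(C,D)\in\mathcal P_n}\frac{\mathrm{MI}(T;C,D)}{\epsilon_n\|C-D\|}.$$

The definition in [3] corresponds to a trace-normalized $T$. The SCM has $\mathrm{RI}_n\to1$. For a non-regularized Maronna estimator, with $\operatorname{Tr}C=\operatorname{Tr}D=N$ and $\epsilon_n=O(n^{-\mu})$, the infinitesimal influence found in [3] is
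$$\frac{v\big(\gamma^0\,\frac1N\operatorname{Tr}C^{-1}D\big)}{v(\gamma^0)}\,\|C-D\|,\tag{1}$$
where the positive function $v$ and the constant $\gamma^0$ are determined by the weight function and $c$. This expression does not depend on $\mu$. It equals the value for the SCM whenever $\frac1N\operatorname{Tr}C^{-1}D=1$.

A constant estimator has no influence. A meaningful comparison must therefore fix the response to the true covariance.

**Definition 2.** An estimator has *gain* $\alpha>0$ if
$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|C-I\|\le t}\ \frac1t\big\|(\mathbb E_CT-\alpha C)^\circ\big\|=0.$$

This condition involves only outlier-free data with $C$ near $I$. Any uniformly asymptotically unbiased estimator has gain $1$. The regularized SCM (RSCM) $\frac\alpha nYY^\dagger+(1-\alpha)I$ has gain $\alpha$ and satisfies $\mathrm{RI}_n\to\alpha$. A regularized Maronna estimator has the gain of its asymptotic equivalent in [3, Theorem 2], evaluated at $C=I$.

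## III. Large-dimensional robustness: Estimators with vanishing influence

### A. General form of the estimators

Split the samples into two halves. On the first half, define $K_{ij}=|y_i^\dagger y_j|^2/N$ for $i\ne j$, and $K_{ii}=0$. Let $v$ maximize $v^TKv$ over one of two sets:

- *Spectral version:* all real unit vectors whose entries sum to zero.
- *Exhaustive version:* all vectors $(1_S-1_{S'})/\sqrt{2s}$, where $S,S'$ are disjoint sets of size $s=\lceil k/4\rceil$.

Put $\hat E=\sum_iv_iy_iy_i^\dagger$, and give each sample of the second half the score $y_j^\dagger\hat Ey_j$. Discard the samples whose score differs from the median score by more than $2\|\hat E\|_F\log^2n$. Repeat with the two original halves exchanged. Let $\hat C$ be the SCM of the retained samples.

The spectral version runs in polynomial time and uses neither $\epsilon_n$ nor $\delta_n$.

### B. Robustness analysis

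**Theorem 1.** *Let Assumption 1 hold. Suppose that $k\delta_n\ge\sqrt n\log^5n$ for the spectral version, or that $k\delta_n^2\ge\log^6n$ for the exhaustive version. Then, uniformly over $\mathcal P_n$, the discarded samples are w.o.p. exactly the outliers. On outlier-free data, w.o.p. nothing is discarded. Consequently $\hat C$ has gain $1$, and $\mathrm{RI}_n(\hat C)=O(n^{-a})$ for every $a$.*

All proofs are in the Appendix. Theorem 1 also covers a constant proportion of outliers. Any rule for choosing a regularization parameter on clean data can then be applied to the retained samples.

**Remark 1.** Trace normalization adds $O(1/n)$ to the influence of $\hat C$, because $\frac1N\operatorname{Tr}\hat C$ has standard deviation $O(1/n)$. This is still $o(\epsilon_n\|C-D\|)$.

## IV. Large-dimensional robustness: Limits for arbitrary estimators

From now on, $\epsilon_n=n^{-\mu}$ with $0<\mu<1$. In this section, $\delta_n=n^{-\nu}$ with $\nu>0$.

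### A. Computational assumptions

Polynomial-time algorithms may be randomized and non-uniform. They may use real arithmetic and sample from standard continuous laws. Two sequences of laws are *indistinguishable* if the acceptance probabilities of every polynomial-time test differ by $o(1)$.

Encode a graph on $m$ vertices by signs $b_{ij}\in\{\pm1\}$, $i<j$. In the model $\mathcal G(m,k,\lambda)$, the vector $\xi$ is the indicator of a uniformly random set of size $k$. Given $\xi$, the signs are independent with means $\lambda\xi_i\xi_j$. Thus $\lambda=1$ gives a planted clique.

**Conjecture 1** (planted clique; see [10], [14]). *If $k_m\le m^{1/2-\eta}$ for some $\eta>0$, then $\mathcal G(m,k_m,1)$ is indistinguishable from the uniform random graph.*

**Conjecture 2** (planted dense subgraph recovery [15]; see [14]). *If $k_m/\sqrt m\to\infty$ and $k_m\lambda_m\le m^{1/2-\eta}$ for some $\eta>0$, then the probability that a polynomial-time algorithm recovers $\xi$ exactly from $\mathcal G(m,k_m,\lambda_m)$ has limit superior less than one.*

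The low-degree analogue of Conjecture 2 is proved in [16].

### B. The zero–one law

Let $\mathrm{RI}^\star(\alpha)$ be the infimum of $\limsup_n\mathrm{RI}_n(T)$ over all estimators of gain $\alpha$. Let $\mathrm{RI}^\star_{\rm poly}(\alpha)$ be the same infimum over polynomial-time estimators.

**Theorem 2.** *Let Assumption 1 hold and let $\alpha>0$.*

*(a) Unconditionally,*
$$\mathrm{RI}^\star(\alpha)=\begin{cases}0,&\mu+2\nu<1,\\ \alpha,&\mu+2\nu>1.\end{cases}$$

*(b) Assume Conjecture 1 if $\mu>1/2$, and Conjecture 2 if $\mu\le1/2$. Then*
$$\mathrm{RI}^\star_{\rm poly}(\alpha)=\begin{cases}0,&\mu+\nu<1/2,\\ \alpha,&\mu+\nu>1/2.\end{cases}$$

*The upper bounds use no conjecture. The lower bounds also hold with $\liminf$ in place of $\limsup$.*

In the triangle with vertices $(\mu,\nu)=(0,\frac12),(\frac12,0),(1,0)$, exhaustive search therefore removes the influence completely. Under the stated conjectures, no efficient estimator improves on the RSCM there.

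### C. From planted graphs to outliers

The lower bounds pass through the problem of classifying a single sample. For a random matrix $D$ and $\beta\in\{0,1\}$, let $\mathbb M_\beta(D)$ be the law of $Y$ given $\ell_n=\beta$, with $C=I$ and with $D$ averaged out.

For graphs, take $n$ vertices with independent labels $\xi_i\sim\mathrm{Bernoulli}(p)$ and independent signs of means $\lambda\xi_i\xi_j$. Let $\mathbb G_\beta$ be the law of the graph given $\xi_n=\beta$.

**Lemma 1.** *Let $\epsilon_n\le p\le2\epsilon_n$ and $\lambda=n^{-\nu'}$ with $\nu'\ge0$. If $\mu+2\nu'>1$, then $\mathrm{TV}(\mathbb G_0,\mathbb G_1)\to0$. If $\mu+\nu'>1/2$, then $\mathbb G_0$ and $\mathbb G_1$ are indistinguishable under the assumption of Theorem 2(b).*

Let $W=ZZ^\dagger$, where $Z$ is a standard complex Gaussian $N\times(N+L)$ matrix, and set
$$L=\lfloor Nn^\nu/4\rfloor,\qquad \omega=\sqrt{N/L},\qquad D_*=LW^{-1},\qquad \Delta=(D_*-I)/\omega.\tag{2}$$

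**Proposition 1.** *Let $\mu+\nu>1/2$, $p=2\epsilon_n$ and $\lambda=n^{-\nu'}$ with $0\le\nu'<\nu$. There is a polynomial-time map that sends $\mathbb G_\beta$ to within total variation $o(1)$ of $\mathbb M_\beta(D_*)$, for both values of $\beta$.*

The construction works like a Pólya urn. Under the prior (2), each new outlier has increased variance along the earlier outliers. The edges of the graph produce this increase, although the reduction does not know which samples are outliers.

**Proposition 2.** *If $\mathbb M_0(D_*)$ and $\mathbb M_1(D_*)$ are indistinguishable, then every polynomial-time estimator of gain $\alpha$ has $\liminf_n\mathrm{RI}_n\ge\alpha$. If their total variation distance tends to zero, this holds for every estimator of gain $\alpha$.*

## V. Large-dimensional robustness: Prescribed outlier covariance

Theorem 2 is a worst-case statement. With fewer than $\sqrt n$ outliers, the obstruction also holds for individual matrices $D$.

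Call $T$ *equivariant* if $T(UY)=UT(Y)U^\dagger$ for all unitary $U$. By Schur's lemma, there is then a number $\alpha_n$, the finite-sample gain, such that
$$\tfrac{d}{dt}\big|_{t=0}(\mathbb E_{I+tE}T)^\circ=\alpha_nE$$
for all traceless Hermitian $E$.

**Theorem 3.** *Assume Conjecture 1, $N/n\to c\in(0,\infty)$ and $1/2<\mu<1$. Let $D=D_N\succ0$ be any sequence with $\operatorname{Tr}D=N$ and $\delta:=\frac1N\|D-I\|_F^2\le\log^{-7}n$.*

*(a) For Haar-distributed $U$, the laws $\mathbb M_0(UDU^\dagger)$, $\mathbb M_1(UDU^\dagger)$ and the outlier-free law with $C=I$ are pairwise indistinguishable.*

*(b) If also $\|D\|=O(1)$ and $\delta\ge n^{-1/2}$, then every equivariant polynomial-time estimator satisfies*
$$\big\|(\mathbb E_{I,D}T-\mathbb E_IT)^\circ-\alpha_n\epsilon_n(D-I)\big\|_F=o\big(\epsilon_n\|D-I\|_F\big).$$

Thus the whole traceless bias matrix agrees to first order with that of the RSCM.

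**Remark 2.** Suppose $T$ is affine equivariant and lies between $0$ and a constant multiple of the SCM, as Maronna's estimators do. Whitening then extends (b) to general $C$, with $C^{-1/2}DC^{-1/2}$ in place of $D$. The trace condition becomes $\frac1N\operatorname{Tr}C^{-1}D=1$. In the range of Theorem 3, the lack of protection seen in (1) for such pairs is therefore shared by all efficient estimators of this kind.

## VI. Discussion and concluding remarks

The infinitesimal influence of an M-estimator does not depend on how fast the contamination vanishes, but the optimal influence does. For small $\nu$, a cluster much larger than $\sqrt n$ can be removed efficiently. A cluster much smaller than $\sqrt n$ can in general be removed only by solving a planted clique problem.

The lower bounds concern the bias and not the loss on a single data set. They exclude the boundary lines of Theorem 2. They also require $\frac1N\|C-D\|_F^2\to0$, at least at a polylogarithmic rate. Hardness at constant separation remains open, as does the optimal influence inside the critical windows.

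## Appendix: Proofs

### A. Proof of the result in Section III

#### 1) Theorem 1

Write $E=D-C$ and $\delta=\|E\|_F^2/N\in[\delta_n,\kappa^2]$. Either hypothesis implies $k\delta^2\ge\log^6n$. Hence w.o.p. each half contains at least $\lceil k/4\rceil$ samples of each type, and legitimate samples form a strict majority. We condition on such labels.

*Fluctuations of the kernel.* Let $\Xi=K-\mathbb EK$. We claim that, w.o.p., for all sets $S$,
$$|1_S^T\Xi1_S|=O(|S|^{3/2}\log^2n).\tag{3}$$
The quantity $f_S=(1_S^TK1_S)^{1/2}$ is $N^{-1/2}$ times the Frobenius norm of the off-diagonal part of $Y_S^\dagger Y_S$. It is $O(1)$-Lipschitz on the convex set $\{\|Y\|\le c_1\sqrt N\}$, whose complement has exponentially small probability for large $c_1$. Composing $f_S$ with the projection onto this set changes its second moment by $o(1)$.

By Gaussian concentration, the composed function is within $O(\sqrt{|S|}\log n)$ of its $L^2$ norm, except with probability $2e^{-|S|\log^2n}$. Since $\mathbb Ef_S^2\le\kappa^2|S|^2$, squaring and taking a union bound proves (3).

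We pass from sets to vectors by a standard argument (compare [17]). Polarization of (3) bounds $|1_S^T\Xi1_{S'}|$ by $O(r^{3/2}\log^2n)$ whenever both sets have size at most $r$. In general, cut the larger set into pieces no larger than the smaller one. This gives
$$|1_S^T\Xi1_{S'}|=O\big(\sqrt{n|S||S'|}\,\log^2n\big).$$
A nonnegative vector $v$ of norm at most one equals $\int_0^11_{\{v>t\}}dt$, and
$$\int_0^1|\{v>t\}|^{1/2}dt\le\int_0^1\min(\sqrt n,1/t)\,dt\le1+\log n.$$
Therefore $\|\Xi\|=O(\sqrt n\log^4n)$. For the vectors of the exhaustive version, (3) gives $|v^T\Xi v|=O(\sqrt k\log^2n)$. In both versions, $|v^T\Xi v|=o(k\delta)$ uniformly over the feasible set.

*The maximizer.* For $i\ne j$ we have $\mathbb EK_{ij}=\frac1N\operatorname{Tr}(C+\ell_iE)(C+\ell_jE)$. Feasible vectors sum to zero, so
$$v^TKv=\delta\langle v,\ell\rangle^2+o(k\delta).$$
Some feasible vector has $\langle v,\ell\rangle^2\ge k/8$. The maximizer therefore has $|\langle v,\ell\rangle|\ge\sqrt k/3$.

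W.o.p., each $y_i^\dagger Ey_i$ is within $\|E\|_F\log^2n$ of its mean. It follows that
$$|\operatorname{Tr}E\hat E|\ge\tfrac13N\delta\sqrt k-\sqrt{nN\delta}\log^2n\ge\tfrac14N\log^3n.$$
Also $\|\hat E\|_F\le\|Y\|^2=O(N)$.

*The scores.* Given the first half, w.o.p. every score is within $\|\hat E\|_F\log^2n$ of $\operatorname{Tr}C\hat E+\ell_j\operatorname{Tr}E\hat E$. The median lies in the window of the legitimate samples. All legitimate samples are therefore kept, and all outliers are discarded. On outlier-free data there is a single window, so all samples are kept.

Given the labels, the SCM of the legitimate samples has mean $C$. Hence $\mathbb E_{C,D}\hat C$ and $\mathbb E_C\hat C$ both equal $C+O(n^{-a})$ for every $a$. ∎

### B. Proofs of the results in Section IV

#### 1) Auxiliary facts

We use a rejection kernel in the sense of [18], [19]. Let $\phi_0,\phi_1$ be densities with $|\phi_1/\phi_0-1|\le\lambda$. Given a sign $b$, draw $z$ from the density
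$$\phi_0+b(\phi_1-\phi_0)/\lambda.\tag{4}$$
Then $z$ has density $\phi_0$ if $\mathbb Eb=0$, and density $\phi_1$ if $\mathbb Eb=\lambda$.

We also need the following standard properties of the prior (2).

**Lemma 2.** *(a) Let the columns of $A$ be $J$ outliers of covariance $D_*$, and put $\Psi=I+AA^\dagger/L$. Given $A$, the matrix $D_*$ has the law of $\Psi^{1/2}LW_J^{-1}\Psi^{1/2}$, where $W_J$ is Wishart with $N+L+J$ degrees of freedom. Given $A$, a further outlier has the law of*
$$\sqrt{L/\Gamma}\;h,\qquad h\sim\mathcal{CN}(0,\Psi),\quad \Gamma\sim\mathrm{Gamma}(L+1+J)\ \text{ independent}.\tag{5}$$

*(b) Let $\sigma$ be the semicircle law on $[-2,2]$. For fixed $\eta>0$ and Lipschitz $f$, w.o.p. $\|\Delta\|\le2+\eta$ and $|\frac1N\operatorname{Tr}f(\Delta)-\int f\,d\sigma|\le\eta$. Moreover, $\mathbb ED_*=I$ and every fixed moment of $\|D_*\|$ is $O(1)$.*

*Proof.* The matrix $\Omega=D_*^{-1}$ has density proportional to $(\det\Omega)^Le^{-L\operatorname{Tr}\Omega}$. Its posterior density is proportional to $(\det\Omega)^{L+J}e^{-L\operatorname{Tr}\Omega\Psi}$, which gives the first claim. Integrating out $\Omega$, a further outlier $a$ has density proportional to
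$$(1+a^\dagger\Psi^{-1}a/L)^{-(N+L+J+1)}.$$
Integrating out $\Gamma$ in (5) gives the same density.

For (b), the singular values of $Z$ lie w.o.p. within $(1+\eta)\sqrt N$ of $\sqrt{N+L}$, for each $\eta>0$ [20, Ch. 6]. Hence
$$\Delta=-\frac{W-(N+L)I}{\sqrt{N(N+L)}}+O(\omega)$$
in spectral norm, and the norm bound follows. Since $L/N\to\infty$, the spectral distribution converges to $\sigma$ [21]. Gaussian concentration for Lipschitz functions of the singular values gives the probability estimate. Finally, the diagonal entries of $D_*$ have the law of $L/\mathrm{Gamma}(L+1)$. With unitary invariance and the norm bound, this gives the mean and the moments. ∎

#### 2) Lemma 1

Given $\xi_1,\dots,\xi_{n-1}$, the divergence between the two laws is at most $\lambda^2\sum_{i<n}\xi_i$. Its mean is $O(n^{1-\mu-2\nu'})$, which proves the first claim.

For the second we amplify by subsampling, as in [22]. Suppose a polynomial-time test has advantage bounded away from zero along a subsequence. Consider a graph with the same $p$ and $\lambda$ on $m=n\lceil\log^2n\rceil$ vertices. For each vertex $i$, choose $\lceil\log^2n\rceil$ disjoint groups of $n-1$ other vertices. Run the test on each group, with $i$ added as the last vertex.

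Given $\xi_i$, these subgraphs are independent with law $\mathbb G_{\xi_i}$. By Hoeffding's inequality, thresholding the number of acceptances recovers all labels w.o.p. Conditioning on $\sum_i\xi_i$, we find $k_m\in[pm/2,2pm]$ for which recovery in $\mathcal G(m,k_m,\lambda)$ succeeds with probability tending to one along the subsequence.

If $\mu\le1/2$, this contradicts Conjecture 2. If $\mu>1/2$, start from $\mathcal G(m,k_m,1)$ and replace each sign by a uniform one with probability $1-\lambda$. The algorithm then finds a clique of polynomial size. Such cliques are w.o.p. absent from the uniform random graph, contradicting Conjecture 1. ∎

#### 3) Proposition 1

*From edges to variances.* Put $\theta=(n\log n)/L$. Let $\phi_0,\phi_1$ be the densities of $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,1+\theta)$, conditioned on $|z|\le\log n$. Then $|\phi_1/\phi_0-1|=O(\theta\log^2n)\le\lambda$. Applying (4) produces, up to total variation $o(1)$, variables
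$$z_{ij}\sim\mathcal{CN}(0,1+\theta\xi_i\xi_j),\qquad i<j,$$
which are independent given $\xi$.

*A radial correction.* Let $\bar J_j=\lfloor\epsilon_n(j-1)\rfloor$. Let $P$ be the density of $\mathcal{CN}(0,I)$, and let $Q_j$ be the density of (5) with $\Psi=I$ and $J=\bar J_j$. As a function of $r=\|y\|^2$,
$$\frac{d}{dr}\log\frac{Q_j}{P}=\frac{r-N-1-\bar J_j}{L+r}.$$
On the window $|r-N|\le\sqrt N\log n$, the oscillation of $\log(Q_j/P)$ is therefore
$$O(n^{-\nu}\log^2n+n^{1/2-\mu-\nu}\log n)=o(1).$$
Both laws give this window overwhelming probability. For $Q_j$, the reason is that w.o.p.
$$N|L/\Gamma-1|=O\big(N(k+\sqrt L\log n)/L\big)=o(\sqrt N).$$
Thus $Q_j/P=1+o(1)$ on the window, uniformly in $j$.

Let $q=(\frac12-\epsilon_n)/(1-\epsilon_n)\le\frac12$, and let $F_j$ be the density proportional to $(P-qQ_j)_+$. It can be sampled by rejection from $P$. We have, for every $a$,
$$\mathrm{TV}\big(qQ_j+(1-q)F_j,\,P\big)=O(n^{-a}),\qquad \mathrm{TV}(Q_n,P)=o(1).\tag{6}$$

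*The construction.* Draw fair bits $u_1,\dots,u_{n-1}$ and set $u_n=1$. Generate the samples in order. If $u_j=0$, draw $y_j$ from $F_j$. If $u_j=1$, let $V_j=[u_1y_1,\dots,u_{j-1}y_{j-1}]$ and $z_j=(z_{ij})_{i<j}$, and set
$$h_j=\frac{V_jz_j}{\sqrt{\theta L}}+\Big(I-\frac{V_jV_j^\dagger}{\theta L}\Big)^{1/2}g_j,\qquad y_j=\sqrt{L/\Gamma_j}\;h_j.$$
Here $g_j\sim\mathcal{CN}(0,I)$ and $\Gamma_j\sim\mathrm{Gamma}(L+1+\bar J_j)$ are fresh variables. Abort if $\|V_j\|^2>\theta L$.

*Analysis.* Define $\ell_j=u_j\xi_j$. Let the past at step $j$ consist of $(\xi_i,u_i,y_i)_{i<j}$. For $j<n$, the label $\ell_j$ is Bernoulli of mean $\epsilon_n$ and independent of the past. The vector $z_j$ has not been used before step $j$. Given the past, $\xi_j$ and $u_j=1$, the vector $h_j$ is therefore centered Gaussian with covariance
$$I+\frac{\xi_j}{L}\sum_{i<j}\ell_iy_iy_i^\dagger.$$

Given $\ell_j=0$ and $j<n$, we have $u_j=1$ with probability $q$. So $y_j$ has density $qQ_j+(1-q)F_j$, whatever the past. Given $\ell_n=0$, the last sample has density $Q_n$. Given $\ell_j=1$, the sample has exactly the law (5) determined by the earlier outliers, except that the Gamma shape uses $\bar J_j$ instead of $J_j=\sum_{i<j}\ell_i$.

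By (6), replacing the densities of the legitimate samples by $P$ costs $o(1)$ in total. It remains to bound the effect of the Gamma shapes.

Let $d=|J_j-\bar J_j|$. Couple the two Gamma variables so that the larger is the smaller plus an independent $\mathrm{Gamma}(d)$ variable. Their ratio is $1+\zeta$, where $\zeta\ge0$ and $\mathbb E\zeta^2\le d(d+1)/(L(L-1))$. The divergence, in either direction, between $\mathcal{CN}(0,\Sigma)$ and $\mathcal{CN}(0,(1+\zeta)\Sigma)$ is at most $N\zeta^2/2$. Also $\mathbb Ed^2=O(k)$, and $d$ is independent of $\ell_j$.

By convexity and the chain rule, the divergence from the true labeled model to the model with modified shapes is
$$O(k^2N/L^2)=O(n^{1-2\mu-2\nu})=o(1).$$
Finally, $\|Y\|^2=O(n)$ w.o.p. in the true model, while $\theta L=n\log n$. Under a step-by-step coupling, the construction therefore aborts with probability $o(1)$. ∎

#### 4) Proposition 2

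Suppose that $\mathrm{RI}_n(T)\le r<\infty$ along a subsequence, to which we restrict. We show that $r\ge\alpha$.

Fix small $\eta,t>0$. We write $o_t(1)$ for a quantity that vanishes when $n\to\infty$ and then $t\to0$. Let $X=[x_1,\dots,x_n]$ follow the model with covariances $(I,D_*)$. Independently, let $H$ be an $N\times N$ matrix with independent $\mathcal{CN}(0,1/N)$ entries. Put
$$\Lambda=I+tH,\qquad Y=\Lambda^{-1}X,\qquad T=T(Y).$$
Given $(\Lambda,D_*)$, the data $Y$ follow the model with $C=\Lambda^{-1}(\Lambda^{-1})^\dagger$ and $D=\Lambda^{-1}D_*(\Lambda^{-1})^\dagger$.

W.o.p. $\|H\|\le3$. Since $\omega^2\ge4\delta_n$, Lemma 2(b) shows that w.o.p. $(C,D)\in\mathcal P_n$ and
$$C=I-t(H+H^\dagger)+O(t^2),\qquad \mathrm{MI}(T;C,D)\le r\epsilon_n\omega(2+\eta)(1+O(t)).\tag{7}$$
Define the effective weight of sample $j$ as $w_j=x_j^\dagger T^\circ x_j/N$.

*Step 1: the gain fixes the average weight.* We use a score identity of the kind underlying the van Trees inequality [23]. Condition on $D_*$ and the labels, and let $\Sigma_j\in\{I,D_*\}$ be the covariance of $x_j$. The pair $(\Lambda,X)$ has density proportional to
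$$\exp\Big(-\frac N{t^2}\|\Lambda-I\|_F^2-\sum_jx_j^\dagger\Sigma_j^{-1}x_j\Big).$$
The substitution $(\Lambda,X)\mapsto(G\Lambda,GX)$ leaves $Y$ unchanged and has Jacobian $|\det G|^{2(N+n)}$. Differentiating at $G=I$ shows that
$$(N+n)I-\frac Nt(H+tHH^\dagger)-\sum_j\Sigma_j^{-1}x_jx_j^\dagger$$
has mean zero given $Y$. Taking its trace against $T^\circ$ gives
$$\mathbb E\sum_jx_j^\dagger T^\circ\Sigma_j^{-1}x_j=-\frac Nt\,\mathbb E\operatorname{Tr}T^\circ(H+tHH^\dagger).$$

For an outlier, $\mathbb E\|x_j\|^2$ and $\mathbb E\|D_*^{-1}x_j\|^2$ are $O(N)$. The left side is therefore $N\sum_j\mathbb Ew_j+O(kN)$. By (7) and Definition 2, w.o.p.
$$\mathbb E[T^\circ\mid\Lambda,D_*]=-\alpha t(H+H^\dagger)^\circ+t\,o_t(1)$$
in spectral norm. Since $\mathbb E\operatorname{Tr}(H+H^\dagger)^\circ H=N-1/N$, we obtain
$$\sum_j\mathbb Ew_j=N(\alpha+o_t(1)).\tag{8}$$

*Step 2: outliers receive the average weight.* Consider the following test on an input $X\sim\mathbb M_\beta(D_*)$. Swap the last column with a uniformly chosen column $j$, draw $H$, and compute $w_j$. Clip $w_j$ at a large constant, which w.o.p. has no effect, and rescale it to an acceptance probability.

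This test runs in polynomial time if $T$ does. The hypothesis thus implies that $\frac1n\sum_j\mathbb E[w_j\mid\ell_j=\beta]$ is the same for $\beta=0$ and $\beta=1$, up to $o(1)$. Let $A$ consist of the $J$ outlying columns of $X$, and put $M=AA^\dagger/N$. By (8),
$$\mathbb E\operatorname{Tr}T^\circ M=\mathbb E\sum_j\ell_jw_j=\epsilon_nN(\alpha+o_t(1)).\tag{9}$$

*Step 3: the posterior mean is nearly linear in $M$.* Let $f$ be odd, bounded and Lipschitz, equal to zero on $[0,2-\eta]$ and positive beyond it. Put $F=f(\Delta)$ and
$$m_f=\int xf(x)\,d\sigma(x)\ge(2-\eta)\int|f|\,d\sigma>0.$$
By Lemma 2(a), $\mathbb E[F\mid X,\ell,\Lambda]=\Phi_J(M)$, where
$$\Phi_J(M)=\mathbb E_{W_J}\,f\Big(\omega^{-1}\big[(I+\omega^2M)^{1/2}LW_J^{-1}(I+\omega^2M)^{1/2}-I\big]\Big).$$
The map $\Phi_J$ commutes with unitary conjugation. A Lipschitz function of a Hermitian matrix is Lipschitz in Frobenius norm with the same constant. Moreover, $\mathbb E\|LW_J^{-1}\|\le\mathbb E\|D_*\|=O(1)$. For $0\preceq M,M'\preceq2I$, it follows that
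$$\|\Phi_J(M)-\Phi_J(M')\|_F=O(\omega)\|M-M'\|_F.\tag{10}$$

Let $\Pi$ be the projection onto the range of $A$. W.o.p. $k/2\le J\le2k$ and $\|M-\Pi\|=\|A^\dagger A/N-I_J\|=o(1)$. Equivariance gives $\Phi_J(\Pi)=a_JI+b_J\Pi$, with deterministic coefficients. Comparing with the scalar matrix $\Phi_J(0)$ in (10) gives $b_J=O(\omega)$.

Again by equivariance, $\Phi_J(M)-\Phi_J(\Pi)$ commutes with $\Pi$ and is scalar on $\ker\Pi$. Subtracting that scalar leaves a matrix of rank at most $J$. Since $J\le N/2$, this subtraction at most doubles the Frobenius norm, which is $o(\omega\sqrt J)$ by (10). Hence, w.o.p.,
$$\Phi_J(M)=\zeta I+b_JM+R,\qquad \zeta\in\mathbb R,\quad\|R\|_*=o(k\omega).\tag{11}$$

To identify $b_J$, compute $\mathbb E[\operatorname{Tr}M^\circ F\mid J]$ in two ways. Since $\mathbb E[M\mid D_*,J]=JD_*/N$, Lemma 2(b) gives $J\omega(m_f+o(1))$. Since $\operatorname{Tr}M^\circ M=J(1+o(1))$, equation (11) gives $Jb_J+o(k\omega)$. Thus $b_J=\omega(m_f+o(1))$, uniformly for $k/2\le J\le2k$. Combining this with (9) and (11),
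$$\mathbb E\operatorname{Tr}T^\circ F=\epsilon_n\omega N\big(\alpha m_f+o_t(1)\big).\tag{12}$$

*Step 4: conclusion.* The matrix $\mathbb E_CT$ depends only on $\Lambda$, so it is independent of $F$. Unitary invariance gives $\mathbb EF^\circ=0$. Therefore
$$\mathbb E\operatorname{Tr}T^\circ F=\mathbb E\operatorname{Tr}(\mathbb E_{C,D}T-\mathbb E_CT)F^\circ\le\mathbb E\big[\mathrm{MI}(T;C,D)\,\|F^\circ\|_*\big].$$
Because $f$ is odd, $\mathbb E\|F^\circ\|_*=N(\int|f|\,d\sigma+o(1))$. Using (7) and (12), and letting $n\to\infty$ and then $t\to0$, we obtain $(2-\eta)\alpha\le(2+\eta)r$. Finally let $\eta\to0$. ∎

#### 5) Theorem 2

The value $0$ is attained by $\alpha\hat C+(1-\alpha)I$, by Theorem 1. The value $\alpha$ is attained by the RSCM.

For the lower bounds, choose $\nu'\in(0,\nu)$ so that the relevant strict inequality still holds with $\nu'$ in place of $\nu$. Note that $\mu+2\nu>1$ implies $\mu+\nu>1/2$. Then apply Lemma 1, Proposition 1 and Proposition 2 in turn. ∎

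### C. Proofs of the results in Section V

#### 1) Theorem 3(a)

We use the following standard Gaussian operation [12], [19]. Suppose $Z\sim\mathcal N(\vartheta,I)$ in a real Euclidean space, and $\mathcal L$ is a known linear map of norm at most $s$. With $g$ a fresh standard Gaussian vector,
$$\mathcal LZ+(s^2I-\mathcal L\mathcal L^T)^{1/2}g\sim\mathcal N(\mathcal L\vartheta,s^2I).\tag{13}$$

*From the graph to a Gaussian array.* Start from $\mathbb G_\beta$ with $\lambda=1$ and $p=2\epsilon_n/(1+\epsilon_n)$. We supply diagonal signs by padding, following an idea of [24].

Keep vertex $n$, and keep each other vertex with probability $(1+\epsilon_n)/2$. For a kept vertex, set $b_{jj}=1$. For any other vertex, set $b_{jj}=-1$ and resample its edges uniformly. Let $\ell_j=1$ if $j$ is both planted and kept.

For $j<n$, the labels are independent with mean $\epsilon_n$, and a vertex with $\ell_j=0$ is kept with probability exactly $1/2$. Given $\ell$, the signs $(b_{ij})_{i\le j}$ are therefore independent with means $\ell_i\ell_j$, except that $b_{nn}=1$.

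Apply (4) with $\mathcal N(0,1)$ and $\mathcal N(\lambda_0,1)$, conditioned on $|z|\le\log n$, where $\lambda_0=1/(4\log n)$. The exceptional entry costs $O(\lambda_0)$ in total variation. Up to an error $o(1)$, we obtain a symmetric array with independent entries $Z_{ij}\sim\mathcal N(\lambda_0\ell_i\ell_j,1)$, $i\le j$.

Fix an integer $R>1/(\mu-\frac12)$. Applying (13) to the map $Z\mapsto R^{-1/2}(Z,\dots,Z)$ gives $R$ such arrays, independent given $\ell$, with $\lambda_0/\sqrt R$ in place of $\lambda_0$.

*Multiplication by a hidden matrix.* Draw a Haar unitary $U$. Let $\iota(j)$ be the residue of $j$ modulo $N$, and define
$$\Theta_{ij}=\big(U(D-I)U^\dagger\big)_{\iota(i)\iota(j)},\qquad \Theta_\ell=\Theta\odot\ell\ell^T.$$
The reduction knows $\Theta$ but not $\Theta_\ell$. By polarization, each entry of $\Theta$ is a combination of at most four variables distributed as $g^\dagger(D-I)g/\|g\|^2$, with $g$ standard Gaussian. Since $\operatorname{Tr}(D-I)=0$, w.o.p.
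$$\max_{i,j}|\Theta_{ij}|\le\sqrt{\delta/N}\log^2n,\qquad \|\Theta_\ell\|\le2k\max_{i,j}|\Theta_{ij}|\le n^{1/2-\mu}.$$

Let $V$ be a known $N\times n$ matrix with $\|V\|=O(\sqrt n)$. The map $Z\mapsto\sqrt R\,\lambda_0^{-1}V(\Theta\odot Z)$ has norm $O(\sqrt\delta\log^3n)=o(1)$. Using (13) and one unused array, we can therefore produce
$$V\Theta_\ell+G/\sqrt2,$$
where $G$ is a standard complex Gaussian matrix, independent of $\ell$, $U$ and all earlier steps.

*Producing the covariance.* Let $P(x)=\sum_{r=0}^Rc_rx^r$ be the Taylor polynomial at zero of
$$\Big(1+x-\frac1{2(1-x^2)}\Big)^{1/2}.$$
Draw a standard complex Gaussian matrix $G_0$. Set $V_R=c_RG_0$, and use the preceding operation to form
$$V_{r-1}=V_r\Theta_\ell+G_r/\sqrt2+c_{r-1}G_0,\qquad r=R,\dots,1.$$
All these matrices have norm $O(\sqrt n)$ w.o.p., so every step is permitted. The output is
$$V_0=G_0P(\Theta_\ell)+\frac1{\sqrt2}\sum_{r=1}^RG_r\Theta_\ell^{\,r-1}.$$
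Given $(\ell,U)$, it has the law of $G\Sigma^{1/2}$, where
$$\Sigma=P(\Theta_\ell)^2+\frac12\sum_{r=0}^{R-1}\Theta_\ell^{2r}=I+\Theta_\ell+O(\|\Theta_\ell\|^{R+1}).$$
Its divergence from the law of $G(I+\Theta_\ell)^{1/2}$ is $O(Nn\|\Theta_\ell\|^{2R+2})=o(1)$.

*Identifying the law.* In $G(I+\Theta_\ell)^{1/2}$, the legitimate columns are standard Gaussian and independent of the others. Since $k^2/N\to0$, the $J$ outliers have distinct residues with probability $1-o(1)$. Their block then has the law of $G(Q^\dagger DQ)^{1/2}$, where $G$ is now $N\times J$ and $Q$ is an independent Haar $N\times J$ isometry.

This matrix has the same law as $UD^{1/2}G$. Indeed, both laws are invariant under left and right unitary multiplication, so it suffices to compare singular values. In the polar decomposition $G=Q'(G^\dagger G)^{1/2}$, the isometry $Q'$ is Haar and independent of $G^\dagger G$. The squared singular values of the two matrices are the eigenvalues of $(Q^\dagger DQ)G^\dagger G$ and $(Q'^\dagger DQ')G^\dagger G$, which have the same law.

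Given $U$, the columns of $UD^{1/2}G$ are independent with law $\mathcal{CN}(0,UDU^\dagger)$. The output is thus within $o(1)$ of $\mathbb M_\beta(UDU^\dagger)$.

If the input is the uniform random graph, then $\ell=0$, and the bias of the diagonal signs costs $O(\epsilon_n\sqrt n)=o(1)$. The output is then within $o(1)$ of outlier-free data. By Lemma 1, $\mathbb G_0$ and $\mathbb G_1$ are indistinguishable. Also, $\mathbb G_0$ is within $p$ of a planted clique of binomial size, which is indistinguishable from the uniform random graph by Conjecture 1. This proves (a). ∎

#### 2) Theorem 3(b)

Differentiating the Gaussian likelihood and summing over an orthonormal basis of traceless Hermitian matrices gives
$$\mathbb E_I\operatorname{Tr}T^\circ YY^\dagger=(N^2-1)\alpha_n.$$
In particular, $\alpha_n=O(1)$.

Let the outliers be $A=UA_0$, where $A_0=D^{1/2}G$ and $U$ is Haar, and put $M=AA^\dagger/N$. Apply the test of Step 2 in the proof of Proposition 2, with $\Lambda=I$, to the three laws in (a). This yields
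$$\mathbb E\operatorname{Tr}T^\circ M=\epsilon_nN\alpha_n+o(k).\tag{14}$$

Fix a traceless Hermitian $F$ with $\|F\|_F=1$. Put $b=\frac1N\operatorname{Tr}F(D-I)$ and $s=\sqrt{\delta/N}$, so that $|b|\le s$. Let $Q$ and $Q_0$ be the polar isometries of $A$ and $A_0$, and let $\Pi=QQ^\dagger$. Given $(Y,\ell,A_0)$, the matrix $U$ is uniform among the unitaries with $UQ_0=Q$. Hence
$$\mathbb E[UFU^\dagger\mid Y,\ell,A_0]=Q(Q_0^\dagger FQ_0)Q^\dagger-\frac{\operatorname{Tr}Q_0^\dagger FQ_0}{N-J}(I-\Pi).\tag{15}$$

W.o.p., $\|A_0^\dagger A_0/N-I\|=o(1)$, and the entries of $A_0^\dagger FA_0/N-bI$ are $O(\log^2n/N)$. Therefore
$$\|Q_0^\dagger FQ_0-bI\|_*=o(ks)+O(k^{3/2}\log^2n/N)=o(ks),$$
where the last step uses $\mu>1/2$ and $\delta\ge n^{-1/2}$. We also have $\|\Pi-M\|_*=o(k)$ and $J/N\to0$. So (15) equals a scalar matrix plus $bM$, up to an error $o(ks)$ in nuclear norm.

By equivariance and (14),
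$$\operatorname{Tr}(\mathbb E_{I,D}T)^\circ F=\mathbb E\operatorname{Tr}T^\circ UFU^\dagger=\alpha_n\epsilon_n\operatorname{Tr}F(D-I)+o(ks).$$
The error is uniform in $F$, and $ks=O(\epsilon_n\|D-I\|_F)$. Since $(\mathbb E_IT)^\circ=0$, taking the supremum over $F$ completes the proof. ∎

## References

[1] R. A. Maronna, "Robust M-estimators of multivariate location and scatter," *Ann. Stat.*, 1976.

[2] D. Morales-Jimenez, R. Couillet, and M. R. McKay, "Large dimensional analysis of robust M-estimators of covariance with outliers," *IEEE Trans. Signal Process.*, 2015.

[3] N. Auguin, D. Morales-Jimenez, M. R. McKay, and R. Couillet, "Large-dimensional behavior of regularized Maronna's M-estimators of covariance matrices," arXiv:1804.09912, 2018.

[4] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Stat.*, 2018.

[5] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

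[6] I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel, "SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more," arXiv:2412.21203, 2024.

[7] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Stat.*, 2016.

[8] A. Kammoun and R. Couillet, "Covariance discriminative power of kernel clustering methods," *Electron. J. Stat.*, 2023.

[9] D. Cohen-Steiner and A. C. de Vitis, "Spectral properties of radial kernels and clustering in high dimensions," arXiv:1906.10583, 2019.

[10] Q. Berthet and P. Rigollet, "Complexity theoretic lower bounds for sparse principal component detection," *COLT*, 2013.

[11] M. Brennan and G. Bresler, "Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness," *COLT*, 2019.

[12] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020.

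[13] I. Diakonikolas and D. M. Kane, "The sample complexity of robust covariance testing," arXiv:2012.15802, 2020.

[14] G. Bresler and T. Jiang, "Detection-recovery and detection-refutation gaps via reductions from planted clique," *COLT*, 2023.

[15] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *J. Mach. Learn. Res.*, 2016.

[16] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Stat.*, 2022.

[17] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, 2006.

[18] Z. Ma and Y. Wu, "Computational barriers in minimax submatrix detection," *Ann. Stat.*, 2015.

[19] M. Brennan, G. Bresler, and W. Huleihel, "Reducibility and computational lower bounds for problems with planted sparse structure," *COLT*, 2018.

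[20] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach*. American Mathematical Society, 2017.

[21] Z. D. Bai and Y. Q. Yin, "Convergence to the semicircle law," *Ann. Probab.*, 1988. For complex entries, see Z. D. Bai, "Methodologies in spectral analysis of large dimensional random matrices, a review," *Stat. Sinica*, 1999.

[22] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," *STOC*, 2024.

[23] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[24] M. Brennan, G. Bresler, and W. Huleihel, "Universality of computational lower bounds for submatrix detection," *COLT*, 2019.
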